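\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,mathpazo}
\usepackage[T1]{fontenc}

\newcommand{\Eqref}[1]{Eq.\,(\ref{#1})}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exl}[thm]{Example}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\claim}[2]{\par\smallskip\noindent\textsc{Claim #1:} \textit{#2}\par\smallskip\noindent\textsc{Proof of Claim #1:}}

\newcommand{\ep}{\epsilon}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MDP}{{\small MDP}}
\newcommand{\MDPs}{{\small MDP}s}

\begin{document}

\title{When do optimal strategies exist in Markov decision processes with finitely additive evaluations?}
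\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Markov decision processes (\MDPs) with finitely many states and actions, in which the payoff of a strategy is the integral of its expected stage rewards with respect to a diffuse charge on the stages. An optimal strategy is known to exist if the charge is translation invariant, whereas Flesch, Predtetchinski, Sudderth and Venel [2026] found an \MDP\ and a charge for which there is none. We determine all diffuse charges under which every \MDP\ has an optimal strategy: they are the ones that have a bounded density with respect to each geometric average of their backward translates. Under these charges there is always a pure Markov optimal strategy, and under any other diffuse charge some two-state \MDP\ has no optimal strategy. We give the corresponding, strictly weaker, criterion for \MDPs\ with deterministic transitions. We also determine all \MDPs\ that have an optimal strategy under every diffuse charge. In particular, we construct a single diffuse charge under which a communicating \MDP\ has an optimal strategy only if one pure stationary strategy is optimal under all diffuse charges at once.
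\end{abstract}

\section{Introduction}

In a Markov decision process (\MDP) with an infinite horizon, a strategy generates an infinite sequence of expected rewards, and the decision maker needs a way to rank such sequences. The classical ways are discounting and long-run averaging. With finitely many states and actions, which we assume throughout, both admit pure stationary optimal strategies (e.g.~Puterman [1994]).

A more flexible way to express a concern for the long run is to integrate the sequence with respect to a diffuse charge. This is a finitely additive probability on the stages $\NN=\{1,2,\ldots\}$ that vanishes on finite sets.

Optimal strategies are known to exist for two nested classes of diffuse charges. Neyman [2023] treats those that obey the time value of money principle, and Neyman [2026, Theorem 5] treats all translation invariant charges. In the opposite direction, Flesch, Predtetchinski, Sudderth and Venel [2026, Theorem 3] give a three-state \MDP, called the even--or--odd \MDP, and a diffuse charge tailored to it, under which no strategy is optimal.

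These results leave open which charges, and which \MDPs, can appear in such a counterexample. We answer both questions.

First, for a diffuse charge $\mu$ and $\theta\in(0,1)$, let $\mu_\theta(M)=(1-\theta)\sum_{k\geq 0}\theta^k\mu(M+k)$. We prove that every \MDP\ has an optimal strategy under $\mu$ if and only if $\mu$ has a bounded density with respect to every $\mu_\theta$ (cf.~Theorem~\ref{thm-charges}). In that case the optimal strategy can be taken pure and Markov. Otherwise there is a counterexample in an explicit family of \MDPs\ with two states and two actions. If only deterministic transitions are allowed, the criterion becomes the existence of a Hahn decomposition for each finite linear combination of translates of $\mu$ (cf.~Theorem~\ref{thm-det}).

Second, we characterize the \MDPs\ that have an optimal strategy under every diffuse charge, by a condition on their rewards and transitions (cf.~Theorem~\ref{thm-mdps}). For a communicating \MDP, the condition is that one pure stationary strategy asymptotically maximizes the expected reward of each separate stage. All communicating \MDPs\ that violate it have no optimal strategy under one and the same charge $\mu^\dagger$. They include the even--or--odd \MDP, and also a deterministic \MDP\ with only two states (cf.~Example~\ref{ex-two}).

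Section~\ref{sec-prel} collects facts on charges. Section~\ref{sec-mod} describes the model and the long-run structure of plays. Section~\ref{sec-ex} characterizes the charges, and Section~\ref{sec-nonex} the \MDPs. Section~\ref{sec-concl} contains further remarks and examples.

\section{Preliminaries}\label{sec-prel}

We work in ZFC. We write $\ell^\infty$ for the space of bounded real sequences $f=(f_t)_{t\in\NN}$ with the supremum norm, and $\II_M$ for the indicator of $M\subseteq\NN$.\medskip

\noindent\textbf{Charges.} A \emph{charge} is a finitely additive probability defined on all subsets of $\NN$. It is \emph{diffuse} if finite sets have measure zero, and $\Delta^d$ denotes the set of diffuse charges. For a bounded finitely additive set function $\eta$ and $f\in\ell^\infty$, we abbreviate $\int f_t\,\eta(dt)$ to $\eta(f)$. For $\mu\in\Delta^d$ we have $\liminf_t f_t\leq\mu(f)\leq\limsup_t f_t$. In particular, $\mu(f)$ makes sense even if $f_t$ is only defined for large $t$.

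In the topology of pointwise convergence, $\Delta^d$ is compact and Hausdorff, and $\mu\mapsto\mu(f)$ is continuous for each $f\in\ell^\infty$. The $\{0,1\}$-valued diffuse charges, which correspond to the free ultrafilters, form a nonempty closed set $\Omega\subseteq\Delta^d$.\medskip

\noindent\textbf{Translates and their geometric averages.} Define the lag operator $L$ on $\ell^\infty$ by $(Lf)_1=0$ and $(Lf)_{t+1}=f_t$, so that $L^k\II_M=\II_{M+k}$. For $\mu\in\Delta^d$ and $k\geq 0$, the \emph{backward} and \emph{forward translates} of $\mu$ are the diffuse charges given by
\[\mu^{-k}(f)=\mu(L^kf)\qquad\text{and}\qquad \mu^{+k}(f)=\int f_{t+k}\,\mu(dt).\]
Thus $\mu^{-k}(M)=\mu(M+k)$. The charge is \emph{translation invariant} if $\mu^{-1}=\mu$. For $\theta\in(0,1)$, the geometric average
\[\mu_\theta\,=\,(1-\theta)\sum_{k=0}^\infty\theta^k\mu^{-k}\]
is a diffuse charge. It satisfies $(1-\theta)\mu\leq\mu_\theta$ and
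\begin{equation}\label{eq-res}
\mu_\theta(f)\,=\,(1-\theta)\,\mu(f)+\theta\,\mu_\theta(Lf)\qquad\text{for all }f\in\ell^\infty.
\end{equation}

\noindent\textbf{Densities and Hahn decompositions.} Let $\eta$ be a bounded finitely additive set function. A \emph{Hahn decomposition} of $\eta$ is given by a set $P$ such that $\eta\geq 0$ on the subsets of $P$ and $\eta\leq 0$ on the subsets of $\NN\setminus P$. A \emph{density} of $\eta$ with respect to a charge $\nu$ is a sequence $g\in\ell^\infty$ such that $\eta(f)=\nu(gf)$ for all $f\in\ell^\infty$, or equivalently for all indicators $f$. So densities are bounded by definition.

Without countable additivity, neither object has to exist. The connection between them is known; see Maynard [1979], Greco [1981], and Bell and Hagood [1988] for exact Radon--Nikodym theorems. We prove the version that we need.

\begin{lem}\label{lem-rn}
Let $\eta$ and $\lambda$ be bounded finitely additive set functions, and let $\nu$ be a charge with $0\leq\lambda\leq\nu$.
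\begin{itemize}
\item[(i)] If $f\mapsto\eta(f)$ attains a maximum on $[0,1]^\NN$, then $\eta$ has a Hahn decomposition.
\item[(ii)] If $\lambda-c\nu$ has a Hahn decomposition for every $c\in(0,1)$, then $\lambda$ has a density with respect to $\nu$.
\item[(iii)] If $\lambda$ has a density with respect to $\nu$, then it has one with values in $[0,1]$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $f$ be a maximizer and $P=\{t\colon f_t\geq\frac12\}$. For $M\subseteq P$, comparison with $f-\frac12\II_M$ gives $\eta(M)\geq0$. For $M\subseteq\NN\setminus P$, comparison with $f+\frac12\II_M$ gives $\eta(M)\leq0$.

(ii) Let $P_c$ give a Hahn decomposition of $\lambda-c\nu$. We define sets $G_c$ for dyadic $c\in[0,1]$, one dyadic level at a time. Put $G_0=\NN$ and $G_1=\emptyset$. If $c$ is the midpoint of consecutive points $c'<c''$ of the preceding level, put $G_c=G_{c''}\cup(P_c\cap G_{c'})$. By induction, $G_c$ decreases in $c$ and gives a Hahn decomposition of $\lambda-c\nu$. Let $g_t=\sup\{c\colon t\in G_c\}$. If $c'<c''$ are consecutive multiples of $2^{-n}$ and $M\subseteq G_{c'}\setminus G_{c''}$, then $\lambda(M)$ and $\nu(g\II_M)$ both lie between $c'\nu(M)$ and $c''\nu(M)$. The sets $G_{c'}\setminus G_{c''}$ partition $\NN$, so $|\lambda(M)-\nu(g\II_M)|\leq2^{-n}$ for all $M\subseteq\NN$ and all $n$.

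(iii) Let $g$ be a density and $\ep>0$. For $M=\{t\colon g_t>1+\ep\}$ we have $(1+\ep)\nu(M)\leq\lambda(M)\leq\nu(M)$, so $\nu(M)=0$. Likewise $\nu(\{t\colon g_t<-\ep\})=0$. Hence truncating $g$ to $[0,1]$ changes none of the integrals $\nu(gf)$.
\end{proof}

\section{The model}\label{sec-mod}

\subsection{Markov decision processes}

An \MDP\ consists of a finite state space $S$ with an initial state $s^*$, nonempty finite action sets $A(s)$, rewards $r(s,a)\in\RR$, and transition probabilities $p(z|s,a)$. At stage $t\in\NN$ the decision maker observes the state $s_t$, chooses $a_t\in A(s_t)$ and receives $r_t=r(s_t,a_t)$. The state $s_{t+1}$ is then drawn from $p(\cdot|s_t,a_t)$. Put $R=\max_{s,a}|r(s,a)|$.

The transitions are \emph{deterministic} if $p$ only takes the values 0 and 1. The \MDP\ is \emph{communicating} if each state can be reached from each other state with positive probability.\medskip

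\noindent\textbf{Strategies.} A \emph{strategy} $\sigma$ assigns to each finite history a probability distribution on the available actions. It is \emph{pure} if it never randomizes, and \emph{Markov} if it depends only on the current stage and state. A Markov strategy has \emph{period} $D$ if it depends on the stage only modulo $D$, and it is \emph{stationary} if it has period 1.

We may let a strategy use private random variables. Indeed, the Markov strategy that chooses $a$ in state $s$ at stage $t$ with probability $\PP(a_t=a\,|\,s_t=s)$ yields the same expected reward at every stage (Derman and Strauch [1966]).\medskip

\noindent\textbf{The gain.} We use the following classical facts (Blackwell [1962]; Puterman [1994, Chapters 8 and 9]). Let $W_n(s)$ be the maximal expected sum of the first $n$ rewards from state $s$. The \emph{gain} $\gamma(s)=\lim_n W_n(s)/n$ exists. Some pure stationary strategy, called \emph{gain-optimal}, has long-run average reward $\gamma(s)$ from every state $s$. The gain is constant on each recurrent class of each stationary strategy.

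\subsection{Aggregation charge}

For $\mu\in\Delta^d$, we write \MDP$(\mu)$ for the problem with \emph{payoff} and \emph{value}
\[u_\mu(\sigma)\,=\,\int\EE_\sigma[r_t]\;\mu(dt),\qquad v_\mu\,=\,\sup_\sigma u_\mu(\sigma).\]
A strategy is \emph{optimal} under $\mu$ if its payoff equals $v_\mu$. This is the model of Flesch et al.\ [2026]. As $\mu$ is diffuse, the payoff is also defined when the process starts at a stage other than 1.

\subsection{Tracks}

We split the problem into the choice of a part of the \MDP\ in which to stay forever, and the behavior inside that part. This decomposition goes back to Ross and Varadarajan [1991] and de Alfaro [1997]. Since $\mu$ need not be translation invariant, we also have to record the phase of the play.

An \emph{end component} is a nonempty set $C\subseteq S$ together with nonempty sets $A_C(s)\subseteq A(s)$, $s\in C$, such that these actions keep the play in $C$, and choosing uniformly among them gives an irreducible Markov chain on $C$. The maximal end components have disjoint sets of states. Under any strategy, the states and actions that occur infinitely often almost surely form an end component (e.g.~Baier and Katoen [2008, Section 10.6]).

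A \emph{track} $K$ is a maximal end component $C$ together with a sequence $(K_t)_{t\in\ZZ}$ of cyclic classes of this chain, in which $K_{t+1}$ is the class that follows $K_t$. A component of period $d$ thus carries $d$ tracks. Let $\KK$ be the finite set of all tracks. For fixed $t$, the sets $K_t$, $K\in\KK$, are pairwise disjoint.

Let $D$ be the least common multiple of the periods of the maximal end components. Fix a multiple $b$ of $D$ and $\delta\in(0,1)$ such that, in each maximal end component, $b$ stages of uniform play lead from any state to any state of the same cyclic class with probability at least $\delta$.

A play \emph{follows $K$ from stage $n$} if $s_t\in K_t$ and $a_t\in A_C(s_t)$ for all $t\geq n$. Let $F_K$ be the event that this holds for some $n$, and let $q_\sigma(K)=\PP_\sigma(F_K)$. Then $\sum_{K}q_\sigma(K)=1$. For $n\in\ZZ$ and $s\in K_n$, a \emph{$K$-strategy from $(n,s)$} is a strategy for the process started in state $s$ at stage $n$ that only uses actions of the component.

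The first lemma is an instance of Doeblin's coupling argument.

\begin{lem}\label{lem-couple}
There are $H\geq0$ and $\rho\in(0,1)$, depending only on the \MDP, with the following property. For every track $K$, all $s,s'\in K_n$ and every $K$-strategy $\sigma$ from $(n,s)$, there is a $K$-strategy $\sigma'$ from $(n,s')$ such that
\[\big|\EE_\sigma[r_t]-\EE_{\sigma'}[r_t]\big|\,\leq\,H\rho^{t-n}\qquad\text{for all }t\geq n.\]
\end{lem}

\begin{proof}
The decision maker privately simulates a play of $\sigma$ from $(n,s)$. Independently, she plays uniformly in the component, until the first stage of the form $n+jb$ at which the real and the simulated states coincide. From then on she plays the simulated actions and feeds the real transitions into the simulation. The simulated play has the law induced by $\sigma$. The probability that the two plays have not merged by stage $t$ is at most $(1-\delta)^{\lfloor(t-n)/b\rfloor}$. So we can take $\rho=(1-\delta)^{1/b}$ and $H=2R/(1-\delta)$.
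\end{proof}

Let $X(K)$ be the closed convex hull, in $\ell^\infty$, of the sequences that agree from some stage on with the expected rewards of some $K$-strategy.

\begin{lem}\label{lem-split}
For every strategy $\sigma$ there are sequences $x^K\in X(K)$, $K\in\KK$, such that $\EE_\sigma[r_t]=\sum_Kq_\sigma(K)\,x^K_t$ for all $t\in\NN$.
\end{lem}

\begin{proof}
Let $q_\sigma(K)>0$ and $x^K_t=\EE_\sigma[r_t\,|\,F_K]$. It suffices to show that $x^K\in X(K)$. Let $E_n$ be the event that the play follows some track from stage $n$. Then $\ep_n=1-\PP_\sigma(E_n)$ tends to 0. On $E_n$, the events $F_K$ and $\{s_n\in K_n\}$ coincide. Hence $q_n=\PP_\sigma(s_n\in K_n)$ tends to $q_\sigma(K)$.

Let $\sigma^n$ play like $\sigma$, with one exception: if $s_n\in K_n$, then from stage $n$ on each action outside the component is replaced by an action of the component. For large $n$, put $z^n_t=\EE_{\sigma^n}[r_t\,|\,s_n\in K_n]$. Conditioning on the finitely many histories at stage $n$ shows that $z^n\in X(K)$. The plays of $\sigma$ and $\sigma^n$ can be coupled so that they coincide whenever the former lies in $E_n$. Therefore $|q_nz^n_t-q_\sigma(K)x^K_t|\leq2R\ep_n$ for all $t$, and $z^n$ converges uniformly to $x^K$.
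\end{proof}

For $y\in\RR^\KK$, define
\[\Psi(y)\,=\,\sup_\sigma\,\sum_{K\in\KK}q_\sigma(K)\,y_K.\]
The function $\Psi$ is nondecreasing and Lipschitz continuous.

\begin{lem}\label{lem-select}
For every $y\in\RR^\KK$ there are a set $\KK^*\subseteq\KK$ and a pure Markov strategy $\tau$ of period $D$ with the following property. Under $\tau$, there is almost surely a first stage $N$ such that $s_N\in K^*_N$ for some $K^*\in\KK^*$, and this random track satisfies $\EE_\tau[y_{K^*}]=\Psi(y)$.
\end{lem}

\begin{proof}
Consider the auxiliary \MDP\ whose state is $(s_t,\,t\bmod D)$. Its reward is $y_K$ on the set $\hat K=\{(s,\,t\bmod D)\colon s\in K_t\}$, and 0 outside these sets. A strategy $\sigma$ has long-run average reward $\sum_Kq_\sigma(K)y_K$ there, so the gain of the initial state is $\Psi(y)$. Each $\hat K$ is a recurrent class of uniform play in its component, so the gain is constant on $\hat K$.

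Let $\tau$ be gain-optimal in the auxiliary \MDP, and let $\KK^*=\{K\colon q_\tau(K)>0\}$. Then $N$ is almost surely finite. If $K\in\KK^*$, then $\hat K$ contains a recurrent class of $\tau$. On this class the gain is $y_K$, so it is $y_K$ on all of $\hat K$. By the strong Markov property at $N$, the long-run average reward of $\tau$ from the initial state is $\EE_\tau[y_{K^*}]$.
\end{proof}

Suppose that $\sigma$ follows $\tau$ before stage $N$, and then switches to a $K^*$-strategy $\sigma_{N,s_N}$ from $(N,s_N)$. Then for every $\mu\in\Delta^d$,
\begin{equation}\label{eq-switch}
u_\mu(\sigma)\,=\,\EE_\tau\big[u_\mu(\sigma_{N,s_N})\big].
\end{equation}
Indeed, the event $\{N\leq n\}$ contributes the same finite sum to both sides, and its complement contributes at most $R\cdot\PP_\tau(N>n)$ in absolute value to either side.

\section{Existence of optimal strategies}\label{sec-ex}

The most general earlier existence result that we know of is the following. It extends the corresponding consequence of Theorem 6 in Neyman [2023].

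\begin{thm}[Neyman {[}2026, Theorem 5{]}]\label{thm-neyman}
In every \MDP, each stationary Blackwell optimal strategy is optimal under every translation invariant charge.
\end{thm}

It turns out that existence in all \MDPs\ is decided by one family of small \MDPs.\medskip

\noindent\textbf{The stock \MDPs:} Let $\theta\in(0,1)$ and $\kappa>0$. In the \MDP\ $\Gamma(\theta,\kappa)$, the states and the actions are 0 and 1, the initial state is 0, and the reward is
\[r(s,a)\,=\,a-\kappa s.\]
With probability $\theta$ the state is kept, and with probability $1-\theta$ it is replaced by the current action. So action 1 pays at once, but builds up a costly stock that decays geometrically.\medskip

\noindent\textbf{Intuition:} If $\mu$ were given by positive weights $w_t$, the density of $(1-\theta)\mu$ with respect to $\mu_\theta$ would be $w_t/\sum_{k\geq0}\theta^kw_{t+k}$. This ratio tells the decision maker how much the present stage matters relative to the near future. A diffuse charge has no such weights, but the ratio may still exist as a density. If it does, it can be used in a dynamic programming equation. Conversely, optimal play in the stock \MDPs\ reveals the ratio, because action 1 is worth taking precisely when the ratio exceeds a threshold determined by $\theta$ and $\kappa$.

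\begin{thm}\label{thm-charges}
For every diffuse charge $\mu$, the following are equivalent.
\begin{itemize}
\item[(a)] Every \MDP\ has an optimal strategy under $\mu$.
\item[(b)] Every \MDP\ has a pure Markov optimal strategy under $\mu$.
\item[(c)] Every stock \MDP\ $\Gamma(\theta,\kappa)$ has an optimal strategy under $\mu$.
\item[(d)] For every $\theta\in(0,1)$, the charge $\mu$ has a density with respect to $\mu_\theta$.
\end{itemize}
\end{thm}

For a translation invariant charge we have $\mu_\theta=\mu$, so (d) holds with density 1. In that case, Neyman [2026, Remark 6] integrates the average reward optimality inequality with respect to $\mu$. In Claim 2 below we extend this idea, by integrating a stage-dependent inequality with respect to $\mu_\theta$.\medskip

\begin{proof}
Clearly (b) implies (a), and (a) implies (c). Claim 1 shows that (c) implies (d), and Claims 2 and 3 show that (d) implies (b).

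\claim{1}{Fix $\theta\in(0,1)$. If $\Gamma(\theta,\kappa)$ has an optimal strategy under $\mu$ for all $\kappa>0$, then $\mu$ has a density with respect to $\mu_\theta$.}
For a strategy $\sigma$, put $f_t=\EE_\sigma[a_t]$ and $x_t=\EE_\sigma[s_t]$. Every $f\in[0,1]^\NN$ arises from some strategy. We have $x_1=0$ and $x_{t+1}=\theta x_t+(1-\theta)f_t$. Hence $x=(1-\theta)\sum_{k\geq0}\theta^kL^{k+1}f$, where the series converges uniformly, and
\begin{equation}\label{eq-stock}
u_\mu(\sigma)\,=\,\mu(f)-\kappa\,\mu_\theta(Lf).
\end{equation}
Given $c\in(0,1)$, take $\kappa=\frac{c\theta}{(1-c)(1-\theta)}$. By \Eqref{eq-res},
\[(1-c)(1-\theta)\,u_\mu(\sigma)\,=\,(1-\theta)\,\mu(f)-c\,\mu_\theta(f).\]
So the right-hand side attains a maximum on $[0,1]^\NN$. Now apply Lemma~\ref{lem-rn}(i) and (ii) with $\lambda=(1-\theta)\mu$ and $\nu=\mu_\theta$.

\claim{2}{Consider an \MDP, with $\rho$ as in Lemma~\ref{lem-couple}. Suppose that $\mu$ has a density with respect to $\mu_\theta$ for some $\theta\in(\rho,1)$. Then for each track $K$ there is a number $y_K$ such that all $K$-strategies have payoff at most $y_K$, and one pure Markov $K$-strategy has payoff $y_K$ from every $(n,s)$ with $n\in\NN$ and $s\in K_n$.}
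By Lemma~\ref{lem-rn}(iii), there is $g\in[0,1]^\NN$ with $(1-\theta)\mu(f)=\mu_\theta(gf)$ for all $f\in\ell^\infty$. Put
\[\beta_t\,=\,\frac{1-g_t}{\theta}\,\in\,[0,1/\theta].\]
Then \Eqref{eq-res} reads $\mu_\theta(\beta f)=\mu_\theta(Lf)$. Take $f_t=x_{t+1}$, where $x\in\ell^\infty$. Since $Lf$ and $x$ differ only at stage 1, we obtain
\begin{equation}\label{eq-cancel}
\int\beta_t\,x_{t+1}\;\mu_\theta(dt)\,=\,\int x_t\;\mu_\theta(dt).
\end{equation}

We now construct numbers $e_t$ and functions $h_t\colon K_t\to\RR$, bounded uniformly in $t$, such that for all $t\in\NN$ and $s\in K_t$
\begin{equation}\label{eq-bellman}
e_t+h_t(s)\,=\,\max_{a\in A_C(s)}\Big[g_t\,r(s,a)+\beta_t\sum_{z\in K_{t+1}}p(z|s,a)\,h_{t+1}(z)\Big].
\end{equation}
Fix a horizon $T$. For $t\leq T$ and $s\in K_t$, let $V^T_t(s)$ be the maximum of
\[\sum_{k=0}^{T-t}\beta_t\cdots\beta_{t+k-1}\;g_{t+k}\;\EE_\sigma[r_{t+k}]\]
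over the $K$-strategies from $(t,s)$, and let $V^T_{T+1}=0$. The coefficient of $\EE_\sigma[r_{t+k}]$ lies in $[0,\theta^{-k}]$. Hence Lemma~\ref{lem-couple} gives, for all $s,s'\in K_t$,
\[|V^T_t(s)-V^T_t(s')|\,\leq\,H\sum_{k=0}^\infty(\rho/\theta)^k\,=:\,H'\,<\,\infty.\]
Put $h^T_t=V^T_t-\min V^T_t$ and $e^T_t=\min V^T_t-\beta_t\min V^T_{t+1}$. By backward induction, they satisfy \Eqref{eq-bellman} for $t\leq T$. We have $0\leq h^T_t\leq H'$. Evaluating \Eqref{eq-bellman} at a zero of $h^T_t$ gives $|e^T_t|\leq R+H'/\theta$. Along a subsequence of horizons, $e^T_t$ and $h^T_t$ converge for every $t$, and the limits form the required solution.

Take any $K$-strategy $\sigma$, and put $x_t=\EE_\sigma[h_t(s_t)]$. By \Eqref{eq-bellman}, for all large $t$,
\[g_t\,\EE_\sigma[r_t]\,\leq\,e_t+x_t-\beta_t\,x_{t+1}.\]
Integrating with respect to $\mu_\theta$ and using \Eqref{eq-cancel}, we find $(1-\theta)u_\mu(\sigma)\leq\mu_\theta(e)$. Equality holds for a pure Markov strategy that always chooses a maximizer in \Eqref{eq-bellman}. So we can take $y_K=\mu_\theta(e)/(1-\theta)$.

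\claim{3}{Under the assumptions of Claim 2, the \MDP$(\mu)$ has a pure Markov optimal strategy.}
By Claim 2, $\mu(x)\leq y_K$ for all $x\in X(K)$. Hence $v_\mu\leq\Psi(y)$ by Lemma~\ref{lem-split}. Take $\KK^*$ and $\tau$ from Lemma~\ref{lem-select}. In state $s$ at stage $t$, play the strategy of Claim 2 for $K$ if $s\in K_t$ for some $K\in\KK^*$, and play $\tau$ otherwise. This strategy is pure and Markov. It agrees with $\tau$ before stage $N$ and follows $K^*$ from stage $N$. By \Eqref{eq-switch}, its payoff is $\EE_\tau[y_{K^*}]=\Psi(y)$.
\end{proof}

The counterexample of Flesch et al.\ [2026] has deterministic transitions. The next theorem identifies the charges that admit no counterexample of this kind. Its condition is strictly weaker than that of Theorem~\ref{thm-charges} (cf.~Section~\ref{sec-concl}). The proof uses limits of finite-horizon optimal plays, a familiar device in nonstationary optimization (e.g.~Wachs, Schochetman and Smith [2011]).

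\begin{thm}\label{thm-det}
For every diffuse charge $\mu$, the following are equivalent.
\begin{itemize}
\item[(a)] Every \MDP\ with deterministic transitions has an optimal strategy under $\mu$.
\item[(b)] Every \MDP\ with deterministic transitions has a pure optimal strategy under $\mu$.
\item[(c)] Every finite linear combination $\sum_{k=0}^nc_k\mu^{-k}$ has a Hahn decomposition.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (b) implies (a). Assume (a), and consider the \MDP\ with actions 0 and 1 whose state records the last $n$ actions, initially all 0, and whose reward at stage $t$ is $\sum_{k=0}^nc_ka_{t-k}$. Its payoff is $\sum_kc_k\mu^{-k}(f)$, where $f_t=\EE_\sigma[a_t]$. So (c) follows from Lemma~\ref{lem-rn}(i).

Now assume (c), and fix an \MDP\ with deterministic transitions. Let $\mathcal I_0$ be the partition of $\ZZ$ into singletons. Obtain $\mathcal I_n$ from $\mathcal I_{n-1}$ by merging adjacent blocks in pairs, in one of the two possible ways. Let $Z_n$ be the set of stages that are among the first $b$ or the last $b$ elements of their block in $\mathcal I_n$. If the pairings are chosen by independent fair coins, then $\mu(Z_n)$ has expectation at most $2b\cdot2^{-n}$, and two given adjacent integers are separated by $\mathcal I_n$ with probability $2^{-n}$. So we can fix the pairings such that $\mu(Z_n)\to0$ and any two integers eventually share a block.

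Given positive weights $(w_t)_{t\in\ZZ}$, let $Q_nf$ be the sequence that equals, on each block of $\mathcal I_n$, the $w$-weighted mean of $f$ over that block. Here $f\in\ell^\infty$ is extended by zeros.

\claim{1}{There are positive weights such that $\mu(Q_nf)=\mu(f)$ for all $n$ and all $f\in\ell^\infty$.}
Fix $n\geq1$, let $U$ be the set of positive left endpoints of the blocks of $\mathcal I_n$, and put
\[\lambda(M)=\sum_{0\leq k<2^{n-1}}\mu^{-k}(M\cap U),\qquad\nu(M)=\sum_{0\leq k<2^n}\mu^{-k}(M\cap U).\]
Then $\nu$ is a diffuse charge and $0\leq\lambda\leq\nu$. By (c), each $\lambda-c\nu$ has a Hahn decomposition. By Lemma~\ref{lem-rn}, $\lambda$ has a density $g^n\in[0,1]^\NN$ with respect to $\nu$. After adding a sequence that tends to 0, we may assume that $0<g^n_t<1$ for all $t$.

Give the left half of the block of $\mathcal I_n$ that starts at $t\in U$ the fraction $g^n_t$ of the weight of that block. Use the fraction $\frac12$ for the remaining blocks. As any two integers eventually share a block, these fractions, for all $n$, determine positive weights with $w_1=1$.

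Suppose that $f$ is constant on the blocks of $\mathcal I_{n-1}$. Let $f'_t$ and $f''_t$ be its values on the two halves of the block of $\mathcal I_n$ that starts at $t\in U$. Then
\[\mu(f)\,=\,\lambda(f')+(\nu-\lambda)(f'')\,=\,\nu\big(g^nf'+(1-g^n)f''\big)\,=\,\mu(Q_nf).\]
Since $Q_0$ is the identity and $Q_nQ_{n-1}f$ agrees with $Q_nf$ at all large stages, the claim follows by induction.

\claim{2}{For each track $K$, some play that follows $K$ from stage 1 has a payoff at least as high as that of every $K$-strategy.}
Fix a state in $K_1$. For each $T$, take a play from this state that follows $K$ and maximizes $\sum_{t\leq T}w_tr_t$. Let the \emph{reference play} be a pointwise limit of a subsequence of these plays, and let $x^*$ be its sequence of rewards. Each finite segment of the reference play maximizes the weighted sum of rewards among all segments along $K$ with the same initial and final states.

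Let $x$ be the sequence of expected rewards of a $K$-strategy. Let $2^n\geq2b$, and let $I\subseteq\NN$ be a block of $\mathcal I_n$ that begins after this strategy has started. By the choice of $b$, and since the transitions are deterministic, each state of $K_t$ is joined to each state of $K_{t+b}$ by a segment of $b$ stages. So any realized segment on $I$ can be changed in its first $b$ and last $b$ stages to have the initial and final states of the reference segment. Comparing with the latter and taking expectations, we get
\[\sum_{t\in I}w_t\,(x_t-x^*_t)\,\leq\,2R\sum_{t\in I\cap Z_n}w_t.\]
Thus $Q_n(x-x^*)\leq2R\,Q_n\II_{Z_n}$ at all large stages. Claim 1 gives $\mu(x)-\mu(x^*)\leq2R\,\mu(Z_n)$, which tends to 0. This proves Claim 2.\smallskip

Put $y_K=\mu(x^*)$. By Claim 2 and Lemma~\ref{lem-split}, $v_\mu\leq\Psi(y)$. From any $(n,s)$ with $n\in\NN$ and $s\in K_n$, a pure $K$-strategy can join the reference play and obtain $y_K$. By Lemma~\ref{lem-select} and \Eqref{eq-switch}, a pure strategy has payoff $\Psi(y)$. This proves (b).
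\end{proof}

\section{Non-existence of optimal strategies}\label{sec-nonex}

We now fix the \MDP\ and ask whether some diffuse charge leaves it without an optimal strategy. We first define the relevant quantities of the \MDP, and then a charge that does not depend on the \MDP.\medskip

\noindent\textbf{Peak rewards.} Fix a track $K$. For $n\leq t$ and $s\in K_n$, let $m(n,s;t)$ be the maximum of $\EE_\sigma[r_t]$ over the $K$-strategies from $(n,s)$. (Maximizing a probability at a single stage is studied under the name of synchronization; see Doyen, Massart and Shirmohammadi [2014].) Consider the interval
\[\Big[\min_{s\in K_n}m(n,s;t),\ \max_{s\in K_n}m(n,s;t)\Big].\]
Its length is at most $H\rho^{t-n}$, by Lemma~\ref{lem-couple}. For fixed $t$, these intervals are nested as $n\to-\infty$, because $m(n-1,s;t)$ is a maximum of averages of the numbers $m(n,z;t)$. Let $m^K_t$ be their unique common point, the \emph{peak reward} at stage $t$. The sequence $m^K$ has period $D$, and
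\begin{equation}\label{eq-peak}
|m(n,s;t)-m^K_t|\,\leq\,H\rho^{t-n}.
\end{equation}
It follows that
\begin{equation}\label{eq-below}
\limsup_{t\to\infty}\,(x_t-m^K_t)\,\leq\,0\qquad\text{for all }x\in X(K),
\end{equation}
as this inequality defines a closed convex subset of $\ell^\infty$.

Let $\bar m^K$ be the mean of $m^K$ over a period. Let $\gamma_K$ be the gain of the \MDP\ restricted to the component of $K$; it does not depend on the state. By \Eqref{eq-below}, $\gamma_K\leq\bar m^K$. We call $K$ \emph{aligned} if $\gamma_K=\bar m^K$.

Put $\chi_K=0$ if $K$ is aligned and $\chi_K=1$ otherwise. For a probability vector $\alpha=(\alpha_1,\ldots,\alpha_D)$, put $y^\alpha_K=\sum_{i=1}^D\alpha_im^K_i$. Our criterion is the equation
\begin{equation}\label{eq-crit}
\Psi(y^\alpha-\chi)\,=\,\Psi(y^\alpha).
\end{equation}
It says that, when tracks are valued by their $\alpha$-weighted peak rewards, nothing is lost by using aligned tracks only.\medskip

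\noindent\textbf{The charge $\mu^\dagger$.} We need a diffuse charge $\mu$ with the following two properties.
\begin{itemize}
\item[(P1)] If $\mu(M)=0$, then $\NN\setminus M$ contains arbitrarily long intervals.
\item[(P2)] For all $\ep>0$ and $J\in\NN$, there is a set $M$ with $\mu(M)>1-\ep$ whose distinct elements differ by more than $J$.
\end{itemize}
Like the construction of Flesch et al.\ [2026], ours relies on accumulation points of charges. We use infinitely many nested layers of them.

\begin{lem}\label{lem-dagger}
There is a diffuse charge $\mu^\dagger$ with properties (P1) and (P2).
\end{lem}

\begin{proof}
Let $\TT=\RR/\ZZ$, and fix an irrational $\xi$. For $\omega\in\Omega$, let $\pi(\omega)\in\TT$ be the limit of the sequence $(t\xi)_{t\in\NN}$ along the ultrafilter $\omega$. That is, $\omega(\{t\colon t\xi\in O\})=1$ for each neighborhood $O$ of $\pi(\omega)$. The map $\pi$ is continuous, and $\pi(\omega^{+j})=\pi(\omega)+j\xi$. It is onto, because each tail of $(t\xi)_{t\in\NN}$ is dense in $\TT$.

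Choose points $z_{j,i}\in\TT$, for $j,i\in\NN$, in pairwise different cosets of $\ZZ\xi$, such that $\{z_{j,i}\colon i\in\NN\}$ is dense for each $j$. This can be done one point at a time, since cosets are countable and arcs are not.

We define closed sets $\Omega=\Omega_0\supseteq\Omega_1\supseteq\cdots$ with $\pi(\Omega_j)=\TT$. Given $\Omega_{j-1}$, choose $\omega_{j,i}\in\Omega_{j-1}$ with $\pi(\omega_{j,i})=z_{j,i}$, and let $\Omega_j$ be the closure of $\{\omega_{j,i}\colon i\in\NN\}$. The set $\pi(\Omega_j)$ is compact and dense, so it equals $\TT$. By compactness there is $\omega_*\in\bigcap_j\Omega_j$. Define
\[\mu^\dagger\,=\,\sum_{j=1}^\infty\sum_{i=1}^\infty2^{-j-i}\,\omega_{j,i}^{+j}.\]

Suppose that $\mu^\dagger(M)=0$. For each $j$, the closed set $\{\omega\in\Omega\colon\omega^{+j}(M)=0\}$ contains all $\omega_{j,i}$. So it contains $\Omega_j$, and hence $\omega_*$. For every $J$, the set of stages $t$ with $t+1,\ldots,t+J\notin M$ therefore has $\omega_*$-measure 1, and in particular it is nonempty. This proves (P1).

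For $n\in\NN$, let $Y=\{z_{j,i}+j\xi\colon j,i\leq n\}$. This finite set is disjoint from $Y+k\xi$ for every $k\geq1$. So it has an open neighborhood $O$ that is disjoint from $O+k\xi$ for $k=1,\ldots,J$. Distinct elements of $M=\{t\colon t\xi\in O\}$ differ by more than $J$. Moreover, $\omega^{+j}_{j,i}(M)=1$ for $j,i\leq n$, so $\mu^\dagger(M)\geq(1-2^{-n})^2$. This proves (P2).
\end{proof}

A \emph{periodic reweighting} of $\mu^\dagger$ is a charge $M\mapsto\mu^\dagger(w\II_M)$, where $w$ is a strictly positive periodic sequence with $\mu^\dagger(w)=1$. It lies between two positive multiples of $\mu^\dagger$, so it is diffuse and also satisfies (P1) and (P2).\medskip

\noindent\textbf{Intuition:} By (P2), almost all the weight lies on stages that are far apart. The decision maker can prepare for each of them separately, so the value is determined by the peak rewards. By (P1), to attain this value exactly she has to be close to the peak rewards throughout arbitrarily long intervals. This is only possible on an aligned track.

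\begin{thm}\label{thm-mdps}
For every \MDP, the following are equivalent.
\begin{itemize}
\item[(a)] There is an optimal strategy under every diffuse charge.
\item[(b)] Under every diffuse charge, some pure Markov strategy of period $D$ is optimal.
\item[(c)] There is an optimal strategy under every periodic reweighting of $\mu^\dagger$.
\item[(d)] \Eqref{eq-crit} holds for every probability vector $\alpha$.
\end{itemize}
If the \MDP\ is communicating, they are also equivalent to each of the following.
\begin{itemize}
\item[(e)] There is an optimal strategy under $\mu^\dagger$.
\item[(f)] There is a pure stationary strategy $\sigma$ with $\lim_{t\to\infty}\big(\sup_{\sigma'}\EE_{\sigma'}[r_t]-\EE_\sigma[r_t]\big)=0$.
\end{itemize}
A strategy as in (f) is optimal under all diffuse charges.
\end{thm}

\begin{proof}
For $\mu\in\Delta^d$, let $\alpha(\mu)$ be the vector of the $\mu$-measures of the residue classes $1,\ldots,D$ modulo $D$. For $\alpha=\alpha(\mu)$ we have $\mu(m^K)=y^\alpha_K$. So \Eqref{eq-below} and Lemma~\ref{lem-split} give, for every strategy $\sigma$,
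\begin{equation}\label{eq-chain}
u_\mu(\sigma)\,=\,\sum_Kq_\sigma(K)\,\mu(x^K)\,\leq\,\sum_Kq_\sigma(K)\,y^\alpha_K\,\leq\,\Psi(y^\alpha),
\end{equation}
where the first inequality holds term by term. For each track $K$, fix a gain-optimal strategy $\sigma^K$ of its component.

\claim{1}{If $K$ is aligned, then $m^K_t-\EE_{\sigma^K}[r_t]\to0$ from every $(n,s)$ with $s\in K_n$.}
The expected rewards of a finite Markov chain are asymptotically periodic. Hence the difference in the claim is a periodic sequence plus a sequence that tends to 0. The periodic part is nonnegative by \Eqref{eq-below}, and its mean is $\bar m^K-\gamma_K=0$. So it vanishes.

\claim{2}{If $\mu\in\Delta^d$ and \Eqref{eq-crit} holds for $\alpha=\alpha(\mu)$, then some pure Markov strategy of period $D$ is optimal under $\mu$.}
Apply Lemma~\ref{lem-select} to $y^\alpha-\chi$. Let $\sigma$ play $\sigma^K$ whenever $s_t\in K_t$ with $K\in\KK^*$, and $\tau$ otherwise. This is a pure Markov strategy of period $D$, and $q_\sigma$ is the distribution of $K^*$. Hence
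\[\Psi(y^\alpha)\,=\,\Psi(y^\alpha-\chi)\,=\,\EE_\tau[y^\alpha_{K^*}]-\EE_\tau[\chi_{K^*}]\,\leq\,\Psi(y^\alpha)-\EE_\tau[\chi_{K^*}].\]
So $K^*$ is almost surely aligned, and $\EE_\tau[y^\alpha_{K^*}]=\Psi(y^\alpha)$. By Claim 1 and \Eqref{eq-switch}, $u_\mu(\sigma)=\Psi(y^\alpha)$. By \Eqref{eq-chain}, $\sigma$ is optimal.

\claim{3}{If $\mu\in\Delta^d$ satisfies (P2), then $v_\mu=\Psi(y^\alpha)$ for $\alpha=\alpha(\mu)$.}
Take $\ep$, $J$ and $M$ as in (P2), with $\ep<1$. Given a track $K$ and $(n,s)$ with $s\in K_n$, let $t_1<t_2<\cdots$ be the elements of $M$ that are at least $n+J$, and let $t_0=n-1$. Consider the $K$-strategy that, during the stages $t_{i-1}+1,\ldots,t_i$, maximizes the expected reward at stage $t_i$. By \Eqref{eq-peak}, this reward is at least $m^K_{t_i}-H\rho^J$. So the payoff of this $K$-strategy is at least $y^\alpha_K-H\rho^J-2R\ep$. Lemma~\ref{lem-select} and \Eqref{eq-switch} yield $v_\mu\geq\Psi(y^\alpha)-H\rho^J-2R\ep$. As $J$ and $\ep$ are arbitrary, the claim follows from \Eqref{eq-chain}.

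\claim{4}{If $\mu\in\Delta^d$ satisfies (P1) and (P2), and there is an optimal strategy under $\mu$, then \Eqref{eq-crit} holds for $\alpha=\alpha(\mu)$.}
Let $\sigma$ be optimal. By Claim 3, both inequalities in \Eqref{eq-chain} are equalities. Fix $K$ with $q_\sigma(K)>0$. Then $\mu(m^K-x^K)=0$. The negative part of $m^K-x^K$ tends to 0 by \Eqref{eq-below}, so $\{t\colon m^K_t-x^K_t>\ep\}$ has $\mu$-measure zero for every $\ep>0$. Let $J$ be a multiple of $D$. By (P1), the complement of this set contains infinitely many intervals of length $J$. As $\ep$ is arbitrary, we obtain the first inequality in
\[J\,\bar m^K\,\leq\,\limsup_{t\to\infty}\,\sum_{i=0}^{J-1}x^K_{t+i}\,\leq\,\max_{s\in C}W_J(s).\]
Here $W_J$ is computed in the component $C$ of $K$. The second inequality holds for the expected rewards of each $K$-strategy, and it passes to the closed convex hull $X(K)$. Dividing by $J$ and letting $J\to\infty$ gives $\bar m^K\leq\gamma_K$, so $K$ is aligned. Consequently $\Psi(y^\alpha-\chi)\geq\sum_Kq_\sigma(K)y^\alpha_K=\Psi(y^\alpha)$. The reverse inequality holds since $\Psi$ is nondecreasing. This proves Claim 4.\smallskip

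We now combine the claims. By Claim 2, (d) implies (b). Clearly (b) implies (a), and (a) implies (c). By (P1), each residue class modulo $D$ has positive $\mu^\dagger$-measure. Hence each strictly positive $\alpha$ equals $\alpha(\mu)$ for some periodic reweighting $\mu$ of $\mu^\dagger$. So (c) implies (d), by Claim 4 and the continuity of $\Psi$.

Finally, let the \MDP\ be communicating. Then it is itself an end component, and every strategy is a $K$-strategy from $(1,s^*)$ for the one track $K$ with $s^*\in K_1$. Thus $\Psi(y)=y_K$, and \Eqref{eq-crit}, for any single $\alpha$, says that $K$ is aligned. If (e) holds, then $K$ is aligned by Claim 4, and $\sigma^K$ satisfies (f) by Claim 1 and \Eqref{eq-peak}. If $\sigma$ satisfies (f), then $u_\mu(\sigma')\leq u_\mu(\sigma)$ for all strategies $\sigma'$ and all $\mu\in\Delta^d$, which gives (a). Clearly (a) implies (e).
\end{proof}

\begin{exl}\label{ex-two}\rm
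There are two states, and state 1 is the initial state. In state 1, the decision maker can \emph{wait}, which gives reward 0 and keeps the state, or \emph{harvest}, which gives reward 1 and leads to state 2. The only action in state 2 gives reward 0 and leads back to state 1.

This \MDP\ is communicating. Reward 1 can be obtained at any given stage, but $r_t+r_{t+1}\leq1$ for all $t$. So (f) fails, and there is no optimal strategy under $\mu^\dagger$. There is no counterexample with a single state, where it is optimal always to take the highest reward.

In the even--or--odd \MDP\ of Flesch et al.\ [2026], which is also communicating, the decision maker chooses at each odd stage between the reward pairs $(1,0)$ and $(0,1)$. Here too (f) fails, so there is no optimal strategy under $\mu^\dagger$. $\blacklozenge$
\end{exl}

\section{Concluding remarks}\label{sec-concl}

\noindent\textbf{I. Two-valued charges.} For ultrafilters, Theorem~\ref{thm-charges} becomes a condition of non-recurrence.

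\begin{cor}\label{cor-ultra}
Let $\omega\in\Omega$. If there is a set $M$ with $\omega(M)=1$ and $\omega(M+k)=0$ for all $k\geq1$, then every \MDP\ has an optimal strategy under $\omega$. Otherwise no stock \MDP\ has one.
\end{cor}

\begin{proof}
If $M$ exists, then $\II_M/(1-\theta)$ is a density of $\omega$ with respect to $\omega_\theta$, and Theorem~\ref{thm-charges} applies.

Now consider $\Gamma(\theta,\kappa)$. If $f$ is the indicator of the residue class modulo $n$ that has $\omega$-measure 1, the payoff in \Eqref{eq-stock} is at least $1-\kappa\theta^{n-1}$. So the value is 1. An optimal strategy must therefore satisfy $\omega(f)=1$ and $\omega(L^kf)=0$ for all $k\geq1$. Then $M=\{t\colon f_t>\frac12\}$ has the stated property.
\end{proof}

Both cases occur. The first holds if $\omega$ is concentrated on the squares. For the second, take $\omega$ in a minimal nonempty closed invariant set of the continuous map $\omega\mapsto\omega^{-1}$ on $\Omega$. Then $\omega$ lies in the closure of $\{\omega^{-k}\colon k\geq1\}$, so $\omega(M)=1$ implies $\omega(M+k)=1$ for some $k\geq1$.

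In contrast, every $\omega\in\Omega$ satisfies condition (c) of Theorem~\ref{thm-det}, because $\omega,\omega^{-1},\ldots,\omega^{-n}$ are concentrated on different residue classes modulo $n+1$. So there are charges that admit a counterexample, but none with deterministic transitions.\medskip

\noindent\textbf{II. Finitely many tests do not suffice.} No finite family of \MDPs\ can replace the stock \MDPs\ in Theorem~\ref{thm-charges}(c), and no single $\theta$ suffices in (d).

\begin{exl}\rm
Fix $\zeta\in(0,1)$. Choose disjoint infinite sets $Y_n\subseteq\{j^2\colon j>n\}$, $n\in\NN$, and charges $\omega_n\in\Omega$ with $\omega_n(Y_n)=1$. Let $\omega_\infty$ be an accumulation point of $(\omega_n)_{n\in\NN}$. With a normalizing constant $c>0$, put
\[\mu\,=\,c\,\Big[\omega_\infty+\sum_{n=1}^\infty2^{-n}\big(\zeta^n\omega_n+\omega_n^{+n}\big)\Big].\]
Let $Y=\bigcup_nY_n$ and $Y'=\bigcup_n(Y_n+n)$. The distance from $t\in Y$ to the preceding element of $Y\cup Y'$ tends to infinity with $t$, and the element that follows $t\in Y_n$ is $t+n$. Hence, for every $f\in\ell^\infty$ that vanishes outside $Y\cup Y'$,
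\[\mu_\theta(f)\,=\,c\,(1-\theta)\Big[\omega_\infty(f)+\sum_{n=1}^\infty2^{-n}\big((\zeta^n+\theta^n)\,\omega_n(f)+\omega_n^{+n}(f)\big)\Big].\]

Let $\theta<\zeta$. Define $g$ to be $\zeta^n/(\zeta^n+\theta^n)$ on $Y_n$, 1 on $Y'$, and 0 elsewhere. These fractions tend to 1, so $\omega_\infty(1-g)=0$. It follows that $\mu_\theta(gf)=(1-\theta)\mu(f)$ for all $f\in\ell^\infty$, so a density exists.

Let $\theta>\zeta$, and suppose that some $g\in\ell^\infty$ satisfies this identity. Taking $f=\II_{Y_n}$ gives $\omega_n(g)=\zeta^n/(\zeta^n+\theta^n)$. Taking $f=\II_Y$ then gives $\omega_\infty(g)=1$. But $\omega_n(g)\to0$ implies $\omega_\infty(g)=0$. So no density exists.

Given finitely many \MDPs, choose $\zeta$ larger than each of their constants $\rho$. All of them have an optimal strategy under $\mu$, by Claim 3 in the proof of Theorem~\ref{thm-charges}. Yet some stock \MDP\ has none. $\blacklozenge$
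\end{exl}

\noindent\textbf{III. Non-communicating \MDPs.} In general, condition (e) of Theorem~\ref{thm-mdps} does not imply (a). Consider an \MDP\ with an irreversible initial choice between the \MDP\ of Example~\ref{ex-two} and a cycle that pays $1/\mu^\dagger(\{1,3,5,\ldots\})$ at odd stages and 0 at even stages. Under $\mu^\dagger$, the cycle gives payoff 1 and is optimal. If $\alpha$ puts all its weight on even stages, however, then $y^\alpha$ is 0 for the cycle and 1 for the track of Example~\ref{ex-two}, which is not aligned. So \Eqref{eq-crit} fails. This is why periodic reweightings appear in condition (c).

\section*{References}

\noindent Baier C, Katoen J-P [2008]: \emph{Principles of Model Checking}. MIT Press.\medskip

\noindent Bell WC, Hagood JW [1988]: Separation properties and exact Radon--Nikod\'ym derivatives for bounded finitely additive measures. \emph{Pacific Journal of Mathematics} 131, 237--248.\medskip

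\noindent Blackwell D [1962]: Discrete dynamic programming. \emph{Annals of Mathematical Statistics} 33, 719--726.\medskip

\noindent de Alfaro L [1997]: \emph{Formal Verification of Probabilistic Systems}. PhD thesis, Stanford University.\medskip

\noindent Derman C, Strauch RE [1966]: A note on memoryless rules for controlling sequential control processes. \emph{Annals of Mathematical Statistics} 37, 276--278.\medskip

\noindent Doyen L, Massart T, Shirmohammadi M [2014]: Limit synchronization in Markov decision processes. \emph{Proceedings of FoSSaCS 2014}; arXiv:1310.2935.\medskip

\noindent Flesch J, Predtetchinski A, Sudderth W, Venel X [2026]: Optimal strategies in Markov decision processes with finitely additive evaluations. arXiv:2603.04226.\medskip

\noindent Greco GH [1981]: Un teorema di Radon--Nikodym per funzioni d'insieme subadditive. \emph{Annali dell'Universit\`a di Ferrara} 27, 13--19.\medskip

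\noindent Maynard HB [1979]: A Radon--Nikod\'ym theorem for finitely additive bounded measures. \emph{Pacific Journal of Mathematics} 83, 401--413.\medskip

\noindent Neyman A [2023]: Additive valuations of streams of payoffs that satisfy the time value of money principle: A characterization and robust optimization. \emph{Theoretical Economics} 18, 303--340.\medskip

\noindent Neyman A [2026]: The Big Match under translation-invariant charges. arXiv:2610.19646.\medskip

\noindent Puterman ML [1994]: \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley.\medskip

\noindent Ross KW, Varadarajan R [1991]: Multichain Markov decision processes with a sample path constraint: A decomposition approach. \emph{Mathematics of Operations Research} 16, 195--207.\medskip

\noindent Wachs AO, Schochetman IE, Smith RL [2011]: Average optimality in nonhomogeneous infinite horizon Markov decision processes. \emph{Mathematics of Operations Research} 36, 147--164.

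\end{document}
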